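# NEAR-MINIMAL COUNTERFACTUALS ACROSS TIME RESOLUTIONS FOR FINITE MARKOV CHAINS WITH A COMMON TRANSITION GRAPH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A treatment-dependent Markov chain does not determine what would have happened to an individual under other treatments. A common convention shares noise between the alternatives so that trajectories change as little as possible. We determine how little change is possible in continuous time.

Fix a finite chain that responds to treatment, an initial law with full support, and a horizon. For two predetermined treatment schedules, record the exact state at Poisson visit times. The probability that the records differ is at least the total variation distance between their laws. We study the worst ratio of these quantities over schedules with $m$ decisions and over visit rates from one per horizon to one per decision.

Every model whose noise is independent across decisions has ratio $\Omega(m)$. This includes uniformized Gumbel-max at every uniformization rate. If all treatments allow the same transitions, one non-anticipating model, which uses neither the decision grid nor the visit rate, has ratio $O(\log m)$. For each chain, every coupling has ratio $\Omega(\log m)$. If a treatment can switch off a transition, the best non-anticipating ratio is $\Theta(\sqrt m)$ in the worst case.

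## 1 INTRODUCTION

Retrospective review of sequential decisions asks how a recorded course would have changed under different actions. The usual tool is a structural causal model (SCM), in which the noise behind the record is inferred and reused (Oberst & Sontag, 2019). Many SCMs agree with the same experimental evidence. A principal attraction of the Gumbel-max SCM is that, for one categorical draw, it changes the outcome at most twice as often as necessary (Kleinberg & Tardos, 2002; Lorberbom et al., 2021).

In intensive care, treatment may change hourly while physiological states last for days. Anonymous (2027, Appendix I.3) audit such records by uniformizing a continuous-time Markov chain and sharing Poisson times and Gumbel variables across candidate treatments. The one-step guarantee does not survive this construction. Two rapidly alternating schedules can have almost the same population effect, yet give lastingly different trajectories to a fixed fraction of patients.

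The standard alternative gives each patient a threshold for cumulative hazard (Robins & Tsiatis, 1991). It is insensitive to the order of nearby treatments, but one changed decision can move every later event. The first construction is therefore too sensitive in sparse records, and the second is too sensitive in dense records. Appendix A discusses earlier work.

We show that one model can serve both. In a *hidden-stage cascade*, each potential transition passes through unobserved stages with geometrically decreasing durations. Slow stages respond to long averages of past treatment, and fast stages respond to recent treatment. The difficulty is to reproduce the chain's law exactly without using future treatments. We do so by letting the stages absorb the differences between successive averages.

For a fixed finite chain with a common transition graph, exact state records and predetermined schedules, the cascade loses a factor logarithmic in the number of decisions. We prove that this order is optimal for every such chain that responds to treatment. Independent noise loses a linear factor, so near-minimal counterfactuals require noise that persists across decisions.

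## 2 METHOD

### 2.1 Treatment schedules and records

The chain has $K$ states, initial law $\mu$, and generator $A(a)$ under treatment $a$ in a finite set $\mathcal A$. We rescale the horizon to $[0,1]$. A *schedule* is a measurable map $u:[0,1]\to\mathcal A$, and $A^u(t)=A(u(t))$. A *grid schedule* is constant on each of $m$ slots of length $\Delta=1/m$.

Visits occur at time $0$ and at the points of an independent Poisson process with mean gap $\ell\in(0,1]$. A *record* lists the visit times and the states at those times. Let $\varepsilon_\ell(u,v)$ be the total variation distance between the record laws under $u$ and $v$.

### 2.2 Counterfactual models and distortion

A *coupling* defines trajectories $Z^u$ on one probability space. They share an initial state, and each has the chain's law under its schedule. A *counterfactual model* is a non-anticipating coupling: if $u=v$ on $[0,t)$, then $Z^u=Z^v$ on $[0,t]$ almost surely.

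A model on the grid has *independent noise* if the trajectory in slot $i$ is a function of the earlier trajectory, the treatments through slot $i$, and a variable $U_i$, where $Z_0,U_1,\dots,U_m$ are independent. Thinning and uniformized Gumbel-max have this form.

Let $\Lambda(u,v)$ be the length of $\{t:Z_t^u\ne Z_t^v\}$. With shared visits, the records differ with probability

$$D_\ell(u,v)=\mathbb E\big[1-e^{-\Lambda(u,v)/\ell}\big]\ \ge\ \varepsilon_\ell(u,v).$$

The *distortion* of a coupling is

$$\operatorname{Dist}_m=\sup_{u,v\text{ grid schedules}}\ \sup_{1/m\le\ell\le1}\ \frac{D_\ell(u,v)}{\varepsilon_\ell(u,v)},\qquad 0/0=1.$$

### 2.3 Constructing the cascade

Suppose every treatment allows the same transitions, with rates in $[q_-,q_+]\subset(0,\infty)$. Give each allowed transition $(z,z')$ an independent clock. When it rings, the chain moves to $z'$ if it is at $z$. We construct one clock, whose required intensity is $\lambda(t)=A^u_{zz'}(t)$.

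**Flows and stage masses.** Put $\tau_j=2^{-j}$, and set $\lambda=q_-$ at negative times. For independent exponential variables $\xi_i$ with means $\tau_i$, define

$$f_j(t)=\mathbb E\,\lambda\Big(t-\sum_{i>j}\xi_i\Big),\qquad j\ge0.$$

The stage masses and exit hazards are

$$I_0(t)=2q_+-\int_0^t f_0,\qquad I_j=\tau_j(2q_+-f_{j-1})\quad(j\ge1),\qquad h_j=f_j/I_j. \tag{1}$$

With $\kappa=q_-/(2q_+)$, they satisfy

$$q_+\tau_j\le I_j\le2q_+\tau_j,\qquad \kappa/\tau_j\le h_j\le1/\tau_j. \tag{2}$$

After time $1$, set $h_j=\kappa/\tau_j$.

**Shared noise.** Independently for each $j$, place a Poisson number of particles, with mean $I_j(0)$, in stage $j$. These means are summable and do not depend on $u$. For every stage, each particle carries an independent unit-rate Poisson process of *marks* $(t,y)\in[0,\infty)^2$.

A particle in stage $j$ moves to stage $j+1$ at its next stage-$j$ mark with $y\le h_j(t)$. It rings the clock at the limit of its exit times, which is finite by (2). All schedules use the same particles and marks.

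## 3 MODEL ANALYSIS

### 3.1 Scope of the theoretical results

The initial law has full support, and at least two treatments have different generators. The chain and horizon stay fixed as $m$ grows.

**Stability across resolutions.** With a common transition graph, the cascade satisfies

$$D_\ell(u,v)\le C\,\varepsilon_\ell(u,v)\log\Big(2+\frac1{\ell\,\varepsilon_\ell(u,v)}\Big) \tag{3}$$

for all schedules and all $\ell\le1$. The right side is read as zero when $\varepsilon_\ell=0$. Thus $\operatorname{Dist}_m=O(\log m)$ on all grids simultaneously (Theorem 5).

**Necessity of the logarithm.** Every coupling has distortion $\Omega(\log m)$, even if it may use future treatments (Theorem 6). The proof needs only one constant schedule and its single-decision modifications.

**Persistence and positivity.** The best distortion with independent noise is $\Theta(m)$ (Theorem 7). Without a common transition graph, a counterfactual model can always attain $O(\sqrt m)$. A two-state chain shows that this order cannot be improved in general (Theorem 8).

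### 3.2 Retrospective audit

For a fixed factual schedule $u$ and a state reward $r\in[0,1]$, put

$$Q_{\rm cf}(v)=\mathbb E\Big[\int_0^1r(Z_t^v)\,dt\ \Big|\ Z^u\Big],\qquad \Gamma_m=\mathbb E\max_v\{Q_{\rm cf}(v)-Q_{\rm cf}(u)\}.$$

The maximum is over grid schedules that differ from $u$ in at most one slot. Each such change has population effect $O(1/m)$.

In a survival chain with two distinct positive hazards, every independent-noise model nevertheless has $\Gamma_m\ge c>0$ when the higher-hazard treatment is given throughout. It assigns a constant effect to the last decision before death, however brief that decision is. The cascade has $\Gamma_m=O(\log m/m)$ (Proposition 9).

## 4 CONCLUSION

For a fixed finite chain under the conditions above, minimal change cannot be achieved within a constant factor at all time resolutions. With a common transition graph, the optimal loss is logarithmic in the number of decisions, and a single cascade attains it. Requiring independent noise raises the loss to linear order.

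## A Related Work

Oberst & Sontag (2019) introduced Gumbel-max counterfactuals for sequential decisions. Lorberbom et al. (2021) evaluated such mechanisms as couplings, and we follow that viewpoint. Noorbakhsh & Gomez Rodriguez (2022) developed thinning counterfactuals for point processes. Sinnott et al. (2026) choose a coupling according to the outcome's type. Haugh & Singal (2023) and Lally et al. (2025) bound individual queries over classes of discrete-time SCMs. Our question concerns one model that must answer many queries together.

Thinning and cumulative-hazard couplings are also standard in sensitivity analysis (Rathinam et al., 2010; Anderson, 2012). Anderson & Koyama (2015) interpolate between them by renewing thresholds on a time partition. The upper bound in Theorem 8 analyzes their construction with a Poisson partition.

Simultaneously near-optimal couplings for a specified cost appear in Kleinberg & Tardos (2002), Charikar (2002), Angel & Spinka (2019), and Li & Anantharam (2019). Hierarchical sampling in this literature is the closest precedent for the cascade. Those samplers take the entire distribution as input. A counterfactual model must generate the past before future treatments are known.

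The Poisson property of the cascade is that of infinite-server networks (Massey & Whitt, 1993), and hidden progression stages go back to Armitage & Doll (1954). Theorem 6 was guided by the logarithmic trade-off between depth and weight for spanning trees on a line (Dinitz et al., 2008).

## B Theoretical Properties and Proofs

### B.1 Setup

**Assumption 1 (Finite responsive chain).** The state and treatment sets are finite, $\mu(z)>0$ for every $z$, and $A(\alpha)\ne A(\beta)$ for some treatments $\alpha,\beta$.

**Assumption 2 (Common transition graph).** For $z\ne z'$, the rate $A_{zz'}(a)$ is either zero for all $a$ or positive for all $a$.

Assumption 1 holds throughout. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $\mu$ and the generators. Write $\rho$ for the largest exit rate and $\delta X=X^u-X^v$. Matrix norms are sums over entries. We often use

$$\tfrac12\,\mathbb E\min(1,\Lambda/\ell)\le D_\ell\le\mathbb E\min(1,\Lambda/\ell).$$

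We need two facts about a Poisson process $\Xi$ with intensity $\nu$ (Last & Penrose, 2017). Its image under a measurable map is Poisson. For nonnegative measurable $F$, the Mecke formula gives

$$\mathbb E\sum_{x\in\Xi}F(x,\Xi\setminus\{x\})=\int\mathbb EF(x,\Xi)\,\nu(dx).$$

For $g\in L^1[0,1]$, let $H_g(t)=\int_0^tg$ and

$$\|g\|_{[\ell]}=\sup\Big\{\int_0^1\phi g:\ |\phi|\le1,\ \operatorname{Lip}(\phi)\le1/\ell,\ \phi(1)=0\Big\}.$$

Integration by parts and rescaling of $\phi$ give

$$\|g\|_{[\ell]}\le\min\{\|g\|_{L^1},\ \|H_g\|_{L^1}/\ell\},\qquad \min(1,\tau/\ell)\|g\|_{[\tau]}\le\|g\|_{[\ell]}. \tag{4}$$

If $g$ is constant on slots, test it against a signed tent of height $1/2$ on each slot. For $\ell\le1$, this gives

$$\|g\|_{L^1}\le4\|g\|_{[\Delta]}\le4m\|g\|_{[\ell]}. \tag{5}$$

### B.2 Distance between record laws

Let $0=s_0<s_1<\dots<s_N$ be the visits, and let $s(t)$ be the last visit before $t$. Define

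$$V_\ell(g)=\mathbb E\sum_{i=1}^N|H_g(s_i)-H_g(s_{i-1})|=\frac1\ell\,\mathbb E\int_0^1|H_g(t)-H_g(s(t))|\,dt. \tag{6}$$

The second equality is the Mecke formula.

**Lemma 1 (Random gaps).** $\frac12\|g\|_{[\ell]}\le V_\ell(g)\le2\|g\|_{[\ell]}$.

*Proof.* For admissible $\phi$, integrate by parts on every gap. Since $\phi(1)=0$,

$$\int\phi g=\sum_i\phi(s_i)\{H_g(s_i)-H_g(s_{i-1})\}-\int\phi'(t)\{H_g(t)-H_g(s(t))\}\,dt.$$

Taking expectations proves the first inequality.

For the second, let $\Phi$ equal the sign of $H_g(s_i)-H_g(s_{i-1})$ on $[s_{i-1},s_i)$, and zero from $s_N$ onward. Put $\phi=\mathbb E\Phi$. Then $|\phi|\le1$ and $\phi(1)=0$. Since $\Phi$ changes only at visits, $|\phi(t)-\phi(t')|\le2|t-t'|/\ell$. Hence $V_\ell(g)=\int\phi g\le2\|g\|_{[\ell]}$. □

**Lemma 2 (Record distance).** *For all schedules and $\ell\le1$, $\varepsilon_\ell(u,v)\asymp\|\delta A\|_{[\ell]}$.*

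*Proof.* Condition on the visits. Let $P_i$ be the transition matrix over gap $i$, and let $\theta$ be the conditional total variation distance, so that $\varepsilon_\ell=\mathbb E\theta$. Coupling one gap at a time gives $\theta\le\sum_i|\delta P_i|$.

For the converse, fix $z$ and put $S_i=\prod_{k\le i}P_k(z,z)\ge e^{-\rho}$. The probability of starting at $z$ and first recording a different state $z'$ at visit $i$ is $\mu(z)S_{i-1}P_i(z,z')$. These events are disjoint, so

$$\sum_{i,\,z'\ne z}\big|\delta\{S_{i-1}P_i(z,z')\}\big|\le\frac{2\theta}{\mu(z)}.$$

Also $|\delta S_i|\le\theta/\mu(z)$ and $\sum_{i,z'\ne z}P_i(z,z')\le\rho$. Therefore

$$e^{-\rho}\sum_{i,\,z'\ne z}|\delta P_i(z,z')|\le\frac{(2+\rho)\theta}{\mu(z)}.$$

Rows of $\delta P_i$ sum to zero, so $\theta\asymp\sum_i|\delta P_i|$.

Write $P^u_{s,t}$ for the transition matrix under $u$, and put $G(t)=P^u_{0,t}P^v_{t,1}$. Then

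$$G(t)-G(s)=P^u_{0,s}\,\delta P_{s,t}\,P^v_{t,1},\qquad G'(t)=P^u_{0,t}\,\delta A(t)\,P^v_{t,1}.$$

The outer factors and their inverses are bounded and Lipschitz, uniformly over schedules. The first identity gives $\varepsilon_\ell\asymp V_\ell(G')$. The second gives $\|G'\|_{[\ell]}\asymp\|\delta A\|_{[\ell]}$, because $\ell\le1$. Apply Lemma 1. □

### B.3 From clocks to trajectories

**Lemma 3 (Displaced rings).** *Consider a clock construction whose rings are carried by a Poisson process of particles. Each particle belongs to one clock and rings at most once, at a time $\sigma^v\le\infty$ determined by that particle and the schedule $v$. Under $u$, the clocks have intensities $A^u_{zz'}$.*

*Let $\mathcal V$ be a family of schedules containing $u$. Suppose each particle determines a closed interval $J$ containing $\min(\sigma^v,1)$ for all $v\in\mathcal V$. Then, for $\ell\le1$,*

$$\mathbb E\sup_{v\in\mathcal V}\min\{1,\Lambda(u,v)/\ell\}\le C\,\mathbb E\sum_{\rm particles}\min(1,|J|/\ell).$$

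For uncountable $\mathcal V$, the left side is an outer expectation.

*Proof.* Suppose the intervals contained in $[0,1)$ are pairwise disjoint. Take $t<1$ outside all intervals. Under every schedule in $\mathcal V$, the same particles have rung by time $t$, in the same order. The states at $t$ therefore agree, and $\sup_v\Lambda(u,v)\le\sum|J|$.

If two intervals in $[0,1)$ meet, their rings under $u$ are within $2|J|$ of each other, where $J$ is the longer interval. The total ring intensity on $[0,1]$ is at most $K\rho$. By the Mecke formula, this event has probability at most $\mathbb E\sum\min(1,4K\rho|J|)$. Add the two bounds and use $\ell\le1$. □

### B.4 Stability of the cascade

**Proposition 4 (Exact marginal laws).** *Under Assumption 2, the cascade is a counterfactual model.*

*Proof.* Let $k_j(t)=\tau_j^{-1}e^{-t/\tau_j}\mathbf 1\{t\ge0\}$. Since $f_{j-1}=k_j*f_j$, we have $\tau_jf'_{j-1}=f_j-f_{j-1}$ almost everywhere. By (1),

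$$I_0'=-h_0I_0,\qquad I_j'=h_{j-1}I_{j-1}-h_jI_j.$$

These are the forward equations for the mean stage occupancies. By induction on $j$, stage $j$ has mean occupancy $I_j(t)$. The mean number of rings by time $t\le1$ is therefore

$$\sum_j\{I_j(0)-I_j(t)\}=\lim_{j\to\infty}\int_0^tf_j=\int_0^t\lambda.$$

The particles and their marks form a Poisson process, so the rings are Poisson with intensity $\lambda$. Independent clocks with these intensities generate the required chain. Non-anticipation holds because all hazards depend only on past treatment. □

**Theorem 5 (Logarithmic distortion).** *Under Assumptions 1–2, the cascade satisfies (3) for all schedules and $\ell\in(0,1]$. In particular, $\operatorname{Dist}_m\le C\log m$ for all $m\ge2$.*

*Proof.* We first treat a family $\mathcal V$ containing $u$. For each clock, choose measurable functions $w_j\ge|h_j^v-h_j^u|$, valid for all $v\in\mathcal V$ and zero after time $1$. Put

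$$b_j=\sum_{\rm clocks}\int_0^1I_j^uw_j.$$

Follow a particle under $u$. *Flag* it at the first mark $(t,y)$ of its current stage $j$ for which $|y-h_j^u(t)|\le w_j(t)$. Until then it behaves identically under all schedules in $\mathcal V$. The expected number of particles flagged in stage $j$ is at most $2b_j$.

After a flag at time $t$, wait for a stage-$j$ mark below $\kappa/\tau_j$. Then wait for a stage-$(j+1)$ mark below $\kappa/\tau_{j+1}$, and continue through all stages. By (2), under every schedule the particle has left each stage by the end of the corresponding wait. Its ring times thus lie in one interval $J$ starting at $t$.

Marks after the flag are independent of the past. Hence $J$ has conditional mean length $\sum_{i\ge j}\tau_i/\kappa=2\tau_j/\kappa$. For an unflagged particle, take $J$ to be a point. Lemma 3 and Jensen's inequality give

$$\mathbb E\sup_{v\in\mathcal V}\min\{1,\Lambda(u,v)/\ell\}\le C\sum_{j\ge0}b_j\min(1,\tau_j/\ell). \tag{7}$$

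Next, (1) and (2) imply

$$I_j^u|\delta h_j|\le|\delta f_j|+|\delta I_j|/\tau_j. \tag{8}$$

Here $\delta I_j/\tau_j=-k_j*\delta f_j$ for $j\ge1$, and $\delta I_0(t)=-\int_0^t\delta f_0$. Both operations are contractions on $L^1[0,1]$ and on $L^\infty[0,1]$. Moreover, $\delta f_j$ is an average of delayed copies of $k_{j+1}*\delta\lambda$.

Now take $\mathcal V=\{u,v\}$ and $w_j=|\delta h_j|$. Each clock contributes at most $2\|k_{j+1}*\delta\lambda\|_{L^1[0,1]}$ to $b_j$. For $|\psi|\le1$, the function

$$\phi(s)=\int_s^1k_{j+1}(t-s)\psi(t)\,dt$$

satisfies $|\phi|\le1$, $\phi(1)=0$ and $|\phi'|\le4/\tau_j$. By duality, $b_j\le8\|\delta A\|_{[\tau_j]}$. In particular, $b_j\le C$.

By (4) and Lemma 2, the $j$th term in (7) is at most $C\min\{\varepsilon_\ell,2^{-j}/\ell\}$. Summing over $j$ proves (3).

For grid schedules with $A^u\ne A^v$, we have $\|\delta A\|_{L^1}\ge c/m$. Equation (5) and Lemma 2 give $\varepsilon_\ell\ge c/m^2$. For $\ell\ge1/m$, the logarithm in (3) is therefore $O(\log m)$. □

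### B.5 Why the logarithm is necessary

**Theorem 6 (Lower bound for every coupling).** *Under Assumption 1, every coupling has $\operatorname{Dist}_m\ge c\log m$ for all sufficiently large $m$.*

*Proof.* Write $L=\operatorname{Dist}_m$. Choose $\alpha,\beta$ and $z\ne z'$ with $A_{zz'}(\beta)>A_{zz'}(\alpha)$. Put $n=\lfloor m^{1/3}\rfloor$ and $w=n\Delta$.

Take $n$ consecutive slots near time $1/2$, with centers $t_1,\dots,t_n$. Let $W$ be their union, enlarged by $2w$ on each side. Let $u\equiv\beta$, and let $v_i$ replace $\beta$ by $\alpha$ in the slot centered at $t_i$. Define

$$g_i=\min\{w,\Lambda(u,v_i)\},\qquad M=\sum_i\min(1,g_i/\Delta),\qquad V=\sum_{i<n}|g_{i+1}-g_i|.$$

Lemma 2 and (4) give $\varepsilon_\Delta(u,v_i)\le C\Delta$ and $\varepsilon_1(v_i,v_{i+1})\le C\Delta^2$. Since $|g_{i+1}-g_i|\le\Lambda(v_i,v_{i+1})$,

$$\mathbb EM\le CLw,\qquad \mathbb EV/\Delta\le CLw. \tag{9}$$

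Also $g_i\le w\min(1,g_i/\Delta)$, so

$$g_{\max}:=\max_i g_i\le V+\frac1n\sum_i g_i\le V+\Delta M. \tag{10}$$

*A statistic determined by the marginal laws.* Put

$$\psi_i(t)=\max\Big\{0,\ \log\frac{w}{\Delta+|t-t_i|}\Big\}.$$

Let $F_i(Z)$ be the sum of $\psi_i(t)$ over the times at which $Z$ jumps from $z$ to $z'$. Its mean under a schedule $v$ is $\int\psi_i(t)\Pr(Z_t^v=z)A^v_{zz'}(t)\,dt$.

The state probabilities under $u$ and $v_i$ differ by at most $C\Delta$, and they are at least $\mu(z)e^{-\rho}$. On the changed slot, $\psi_i\ge\log(2n/3)$, while $\int\psi_i\le2w$. For large $m$,

$$\sum_i\mathbb E\{F_i(Z^u)-F_i(Z^{v_i})\}\ge cw\log n. \tag{11}$$

*A pathwise bound on the same statistic.* Discard term $i$ when $Z^u$ or $Z^{v_i}$ has at least two jumps in $W$. Each jump count is stochastically dominated by a Poisson variable of mean $5\rho w$, and $0\le\psi_i\le\log n$. The discarded terms contribute at most $Cnw^2\log n$ to the left side of (11). This is $o(w\log n)$.

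A remaining term can be positive only if $Z^u$ has exactly one jump in $W$, from $z$ to $z'$, at a time $y$ with $|y-t_i|<w$. The time $y$ is the same for all such $i$. We claim that

$$F_i(Z^u)-F_i(Z^{v_i})\le\log\Big(1+\frac{g_i}{\Delta+|y-t_i|}\Big). \tag{12}$$

If $g_i=w$, this follows from $F_i(Z^{v_i})\ge0$. Suppose $g_i<w$. The window extends more than $w$ on each side of $y$, so $Z^{v_i}$ equals $z$ somewhere in $W$ before $y$ and $z'$ somewhere in $W$ after $y$. Its only jump in $W$ is therefore from $z$ to $z'$, at a time $y'$ with $|y-y'|\le g_i$. This proves (12).

Terms with $g_i<\Delta$ contribute at most $M$ in total. There are at most $M$ other terms. Order them by $|y-t_i|$, so that the $k$th has $\Delta+|y-t_i|\ge k\Delta/2$. Since $\log(1+x)\le\sqrt x$, their sum is at most

$$\sum_{1\le k\le M}\sqrt{\frac{2g_{\max}}{k\Delta}}\le2\sqrt{\frac{2Mg_{\max}}\Delta}\le M+\frac{2g_{\max}}\Delta.$$

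By (10), all remaining terms sum to at most $4M+2V/\Delta$. Equations (9) and (11) now give $cw\log n\le CLw$. □

### B.6 Independent noise

**Theorem 7 (Linear distortion).** *Under Assumption 1, for all sufficiently large $m$ there are grid schedules $u,v$ with $\varepsilon_1(u,v)\le C/m$ such that every independent-noise model has $D_1(u,v)\ge c$. The optimal distortion among these models is $\Theta(m)$.*

*Proof.* Let $u=\alpha\beta\alpha\beta\cdots$ and $v=\beta\alpha\beta\alpha\cdots$. Then $|H_{\delta A}|\le C\Delta$, so (4) and Lemma 2 give $\varepsilon_1\le C\Delta$.

With independent noise, the conditional law of a trajectory's next slot, given all past noise, depends only on that trajectory's own past. It must therefore be the chain's transition law.

Choose a state $z$ at which the rows of $A(\alpha)$ and $A(\beta)$ differ. If both trajectories start a slot at $z$, they end it in different states with conditional probability at least $c\Delta$. From any pair of states, neither jumps during a slot with conditional probability at least $1-2\rho\Delta$.

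For $i\le m/2$, consider the event that both start at $z$, neither jumps outside slot $i$, and they differ at the end of that slot. Its probability is at least $\mu(z)(1-2\rho\Delta)^m c\Delta$. These events are disjoint, and each implies $\Lambda\ge1/2$. Hence $D_1\ge c$.

For the upper bound, give each transition a unit-rate planar Poisson process, and ring at points $(t,y)$ with $0\le y\le A^u_{zz'}(t)$. This thinning model has independent noise. By (5) and Lemma 2, it satisfies $D_\ell\le\|\delta A\|_{L^1}\le Cm\,\varepsilon_\ell$. □

A single cumulative-hazard threshold can also lose a linear factor. Consider survival hazards $0<q_\alpha<q_\beta$ and the schedule $u\equiv\beta$. Changing the first decision to $\alpha$ delays every later death by $(1-q_\alpha/q_\beta)\Delta$. Thus $D_\Delta\ge c$, whereas $\varepsilon_\Delta\le C\Delta$.

### B.7 Transitions that can be switched off

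**Theorem 8 (Square-root distortion).** *Under Assumption 1, for every $s\in(0,1]$ there is a counterfactual model with*

$$D_\ell\le C(s/\ell+\ell/s)\,\varepsilon_\ell$$

*for all schedules and $\ell\le1$. Taking $s=m^{-1/2}$ gives distortion $O(\sqrt m)$. For the two-state survival chain with hazard $0$ under $\alpha$ and $1$ under $\beta$, every counterfactual model has distortion $\Omega(\sqrt m)$.*

*Proof.* Partition $[0,1]$ by a shared Poisson process with mean gap $s$. In each block $[x,y)$, give each clock a fresh unit-rate Poisson process of thresholds. Ring whenever $\int_x^t\lambda$ crosses a threshold. This is non-anticipating and gives the required Poisson clocks.

Condition on the partition and treat thresholds as particles. In a block other than the last, the mean number crossed under exactly one of $u,v$ is $|\int_x^y\delta\lambda|$. Assign these particles $J=[0,1]$.

For every other particle, let $J$ join its two ring times, truncated at $1$. In each block, the mean total length of these intervals is at most the area between the two cumulative-hazard curves,

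$$\int_x^y\Big|\int_x^t\delta\lambda\Big|\,dt.$$

Lemma 3 and (6) give $D_\ell\le C(1+s/\ell)V_s(\delta A)$. Lemmas 1–2 and (4) finish the upper bound.

For the lower bound, write $L=\operatorname{Dist}_m\ge1$. Let $u=\beta^m$ and $v=\alpha\beta^{m-1}$. For $1\le k\le m/2$, put

$$u_k=\beta^{k-1}\alpha^{m-k+1},\qquad v_k=\alpha\beta^{k-1}\alpha^{m-k}.$$

Their cumulative hazards differ by at most $\Delta$ and agree after slot $k$. Hence $\varepsilon_1(u_k,v_k)\le Ck\Delta^2$.

Suppose death occurs in slot $k$ under both $u$ and $v$. By non-anticipation, it also occurs in slot $k$ under $v_k$. Under $u_k$, the patient is alive after slot $k-1$ and then has zero hazard. Thus $\Lambda(u_k,v_k)\ge1/2$, and this event has probability at most $CLk\Delta^2$.

Under $u$, death occurs in the middle third of slot $k$ with probability at least $c\Delta$. Take $k\le c'm/L$, for a sufficiently small constant $c'$. With probability at least $c\Delta/2$, that death occurs while death under $v$ does not occur in slot $k$. In this case $\Lambda(u,v)\ge\Delta/3$.

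These events are disjoint, so $D_\Delta(u,v)\ge c\Delta\lfloor c'm/L\rfloor$. Since $\varepsilon_\Delta(u,v)\le C\Delta$, we get $L\ge c\lfloor c'm/L\rfloor$. Hence $L=\Omega(\sqrt m)$. □

Taking $s=\ell$ gives a constant ratio at any one prescribed visit rate. The loss in Theorem 6 comes from serving different visit rates with the same model.

### B.8 Changes selected in hindsight

**Proposition 9 (Stability of retrospective audit).** *Under Assumptions 1–2, fix $u$ and $\eta>0$. Let $\mathcal V_\eta$ consist of the schedules $v$ with $\sup_t|\int_0^t(A^u-A^v)|\le\eta$. The cascade satisfies*

$$\mathbb E\sup_{v\in\mathcal V_\eta}\Lambda(u,v)\le C\eta\log(2+1/\eta).$$

*In particular, $\Gamma_m\le C\log m/m$ for $m\ge2$. For survival hazards $0<q_\alpha<q_\beta$, reward $r=\mathbf 1\{\text{alive}\}$ and $u\equiv\beta$, every independent-noise model has $\Gamma_m\ge c$ for large $m$.*

*Proof.* For $v\in\mathcal V_\eta$, integration by parts gives $|k_{j+1}*\delta\lambda|\le4\eta/\tau_j$ on $[0,1]$. By (8) and boundedness of the rates, the functions $w_j$ can be chosen with $b_j\le C\min(1,\eta/\tau_j)$. Equation (7) with $\ell=1$ bounds the expectation by $C\sum_j\min(\tau_j,\eta)$, which proves the first claim.

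A single-decision change has $\eta\le C/m$, and the two returns differ by at most $\Lambda$. Taking conditional expectations gives the bound on $\Gamma_m$.

For the last claim, replace $\beta$ by $\alpha$ in slot $i$ whenever the factual death occurs in slot $i\le m/2$. Otherwise keep $u$. Given survival to the start of slot $i$, the factual patient dies in that slot while the counterfactual patient survives it with probability at least $e^{-q_\alpha\Delta}-e^{-q_\beta\Delta}\ge c\Delta$.

Later noise is independent, so the counterfactual patient then survives to time $1$ with probability at least $e^{-q_\beta}$. The gain is then at least $1/2$. The selected change never loses more than $\Delta$. Summing over $i$ gives $\Gamma_m\ge c-\Delta$. □

## C Limitations

Minimal change is a criterion for selecting a model. The results do not identify a patient's true counterfactual or assert that the hidden stages are biological.

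The guarantees compare predetermined schedules, except that Proposition 9 allows the alternative to be selected in hindsight. We do not prove them for factual treatments chosen by feedback. Constants depend on the chain and may grow exponentially with the unscaled horizon.

Records contain exact states at independent Poisson times. A noisy chart generated from a record with shared noise changes only when that record changes. Its own total variation distance may be smaller, however, and we do not prove near-optimality against that distance. Posterior sampling of the cascade and empirical evaluation remain open.
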